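# What Non-Crossing Costs in Coverage: Sharp Distribution-free Bounds for Incremental Quantile Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression with a free intercept has the correct marginal coverage, however misspecified the model is. Incremental (Spline) Quantile Functions, I(S)QF, prevent quantile crossing by moving all but one intercept inside non-negative activations. We determine exactly how much of the coverage guarantee survives. For any fixed network of a standard type with softplus, sigmoid or exponential increments, the only constraint on a global risk minimizer is that its coverage errors average to zero over the levels. A 98% interval can then cover with probability arbitrarily close to zero, and this also happens with ReLU increments. Adding one non-negative scalar to each increment restores a guarantee: the attainable coverage vectors are exactly those that majorize the nominal levels. On an equally spaced grid, each tail probability is then at most twice its nominal value. Finally, we show that no identifiable, strictly non-crossing parameterization that can issue arbitrarily sharp forecasts has a better guarantee.

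## 1 INTRODUCTION

Users of a quantile forecast rely on its level: stock set at the 0.99-quantile of demand should run out about 1% of the time. Quantile regression supports this reading without any assumption on the model. If each level has its own free intercept, optimality in that intercept forces the fitted quantile to have the nominal marginal coverage (Koenker and Bassett, 1978). This *quantile property* holds for a neural network just as for a straight line.

Separate outputs can cross, however. Park et al. (2022) remove crossing with the I(S)QF layer, which accumulates non-negative increments between quantile knots, interpolates, and attaches parametric tails. Layers of this kind remain in use (Najafi et al., 2026; Van Belle et al., 2026). IQF has as many biases as the unconstrained layer and is trained with a proper score, so one might expect it to keep the quantile property at least approximately. This raises a question: *which coverage probabilities can a perfectly trained non-crossing layer have?*

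In this paper, we characterize them. For I(S)QF on any fixed network, trained end to end to a global optimum of the population risk, a single linear equation is all that remains of the quantile property (in Section 3). Non-negative offsets placed after the activations restore a family of inequalities, and these describe the attainable coverages exactly (in Section 4). A broad class of other parameterizations cannot improve on them (in Section 5). For the five knots used by Park et al., trained with the quantile losses at those knots, offsets reduce the worst-case exceedance probability of the 0.99-quantile from 50% to 1% (in Section 6). Proofs are in the supplementary material.

### 1.1 Related Works

**Non-Crossing and the Quantile Property.** Increments were used earlier by Schmidt and Zhu (2016), and spline quantile layers by Gasthaus et al. (2019). Takeuchi et al. (2006) and Bondell et al. (2010) impose non-crossing through constraints. Takeuchi et al. point out that this may void the quantile property. Narayan et al. (2021) make a similar observation for monotone networks and respond with rate constraints. In the online setting, Ding et al. (2025) give examples in which sorting or projecting calibrated forecasts breaks coverage, and they design an update that retains it. These works identify the conflict. To our knowledge, its worst-case size for risk minimizers has not been determined, even for linear models.

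**Calibration of Trained Models.** Dheur and Ben Taieb (2023) and Decker and Tresp (2026) measure miscalibration empirically. Bai et al. (2021) and Gibbs et al. (2025) study coverage bias caused by estimation error, whereas the effect studied here occurs at the population optimum. For binary outcomes, Błasiok et al. (2023) relate calibration to local optimality under post-processing, and our Theorem 2(a) is a one-sided statement in that spirit. The passage from convex order to a factor of two is due to Rüschendorf (1982) and Meng (1994).

**Dimension Arguments for Networks.** Standard networks are definable in o-minimal structures, which is used, for example, to bound their sample complexity (Kratsios et al., 2026). Sontag (2002) uses a dimension count to identify analytic models from finitely many experiments. Our Lemma 4 is a related count that needs neither analyticity nor identifiability.

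## 2 PRELIMINARIES

### 2.1 Incremental Quantile Functions

Fix knots $0<\alpha_1<\dots<\alpha_K<1$ with $K\ge2$. An IQF has the form

$$q(\alpha)=m+\sum_{j=1}^{J}s_j\,r_j(\alpha),\qquad m\in\mathbb R,\quad s_j\ge0,\tag{1}$$

with $J=K-1$. The *ramp* $r_j$ rises linearly from 0 at $\alpha_j$ to 1 at $\alpha_{j+1}$. It is constant elsewhere, except for the exponential tails

$$r_1(\alpha)=\frac{\log(\alpha/\alpha_1)}{\log(\alpha_2/\alpha_1)}\ \ (\alpha<\alpha_1),\qquad r_{K-1}(\alpha)=\frac{\log\frac{1-\alpha_{K-1}}{1-\alpha}}{\log\frac{1-\alpha_{K-1}}{1-\alpha_K}}\ \ (\alpha>\alpha_K).$$

In ISQF, the exponential tails are instead two additional ramps, $\min\{\log(\alpha/\alpha_1),0\}$ and $\max\{\log\frac{1-\alpha_K}{1-\alpha},0\}$. ISQF also learns a spline between consecutive knots. We keep the ramps linear in the main text and treat learned splines in Section E.

We identify $q$ with $(m,s)$, use the maximum norm, and write $\mathcal C$ for the cone of functions (1). We call $q$ *strict* if all $s_j>0$, in which case it is strictly increasing. A *model* assigns a function $q(\cdot\mid x)\in\mathcal C$ to each input $x$.

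### 2.2 Training Losses

With $\rho_\alpha(u)=u(\alpha-\mathbf 1\{u<0\})$, the loss and the risk are

$$L(q,z)=2\int\rho_\alpha(z-q(\alpha))\,d\lambda(\alpha),\qquad \mathcal L(q)=\mathbb E\,L(q(\cdot\mid X),Z).$$

We consider two choices of $\lambda$. Lebesgue measure on $(0,1)$ gives the continuous ranked probability score (CRPS). The uniform distribution on the knots gives the *knot loss*, which we use only with IQF. In each case $r_0:=1,r_1,\dots,r_J$ are linearly independent in $L^1(\lambda)$. Let $\bar\alpha=\int\alpha\,d\lambda$.

We always assume $\mathbb E|Z|<\infty$. The law of $(X,Z)$ is *regular* if the conditional laws of $Z$ given $X$ have no atoms.

### 2.3 Coverage Curves

The *coverage curve* of a model is $G_q(\alpha)=\Pr(Z\le q(\alpha\mid X))$. By a *curve* we mean any non-decreasing $G:(0,1)\to[0,1]$.

**Definition 1.** A curve $G$ is *attainable* for a model class $\mathcal Q$ if, for every $\epsilon>0$, there is a regular law under which $\mathcal L$ has a global minimizer over $\mathcal Q$ and every global minimizer satisfies $\|G_q-G\|_{L^1(\lambda)}\le\epsilon$. The attainable curves form a closed set $\mathcal G(\mathcal Q)$.

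The *worst-case exceedance* at level $t$ is the supremum of $\Pr(Z>q(t\mid X))$ over regular laws and their global minimizers. Under the knot loss, levels are always taken to be knots.

Our results involve the functionals $D_j(G)=\int(G(\alpha)-\alpha)\,r_j(\alpha)\,d\lambda(\alpha)$ and the two closed sets

$$\mathcal G_0=\{G:D_0(G)=0\},\qquad \mathcal G_+=\{G\in\mathcal G_0: D_j(G)\ge0\text{ for }1\le j\le J\}.$$

Under the knot loss, $G\in\mathcal G_+$ means that $(G(\alpha_k))_k$ majorizes $(\alpha_k)_k$.

## 3 COVERAGE OF I(S)QF

Let a network compute hidden features $h_\theta(x)$, shared by all outputs. The class $\mathcal Q$ consists of the models

$$(m(x),u(x))=A\,h_\theta(x)+b,\qquad s_j(x)=\sigma(u_j(x)).\tag{2}$$

All $p$ real parameters $(\theta,A,b)$ are trained. We say that $\sigma$ is of *exponential type* if it is continuous, positive and increasing, and $\sigma(u)/e^u\to1$ as $u\to-\infty$. Softplus, sigmoid and the exponential are examples.

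**Assumption 1.** For each $x$, the map $\theta\mapsto h_\theta(x)$ is definable in a fixed o-minimal expansion of the real field. For some $\theta$, the map $h_\theta$ takes at least $p+2$ distinct values.

The first condition holds for anything built from finitely many arithmetic operations, comparisons, exponentials and logarithms (Wilkie, 1996). This includes convolutional, recurrent and attention networks with ReLU or tanh units. The second holds if some $h_\theta$ is continuous and non-constant on a connected set of inputs.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $\sigma$ is of exponential type, then $\mathcal G(\mathcal Q)=\mathcal G_0$.*

*(b) If $\sigma$ is ReLU, then for every $\epsilon>0$ there is a law under which a global minimizer exists and every global minimizer satisfies*

$$\Pr\big(q(t_1\mid X)\le Z\le q(t_2\mid X)\big)\le\epsilon\qquad\text{for all }t_1<t_2.$$

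*In both parts, it suffices to let $X$ take $p+2$ values.*

The equation $D_0=0$ comes from the one intercept that is still free, and Theorem 1(a) says that nothing else is guaranteed. The reason is that the loss weights an input by its scale as well as its probability, while coverage weights it only by its probability. Rare inputs of larger scale can therefore use up the capacity of the network and dictate its output at a frequent input of small scale. In an unconstrained layer, a tiny change of the biases would correct the frequent input. In (2), the activation is almost flat there.

**Corollary 1.** *In Theorem 1(a), the worst-case exceedance at $t$ is $\min\{1,(1-\bar\alpha)/\lambda((0,t])\}$. The coverage of any interval $[q(t_1\mid X),q(t_2\mid X)]$ can be arbitrarily close to zero.*

## 4 I(S)QF WITH OFFSETS

Let $\mathcal Q^+$ be the class obtained by replacing the increments in (2) with

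$$s_j(x)=\sigma(u_j(x))+c_j,\qquad c_j\ge0.\tag{3}$$

The $J$ offsets $c_j$ are shared by all inputs and can be trained by projected gradient steps. Every forecast still has the form (1), so non-crossing and the closed-form CRPS are unaffected.

**Definition 2.** A model $q$ of finite risk is *offset-stationary* if, for every $v\in\mathcal C$, the right derivative of $\eta\mapsto\mathcal L(q+\eta v)$ at 0 is non-negative.

Every local minimizer over $\mathcal Q^+$ is offset-stationary. This remains true under any penalty that does not involve the offsets or the bias of $m$. Define

$$B(t)=\min\left\{1,\ \min_j\frac{\int(1-\alpha)\,r_j\,d\lambda}{\int_{(0,t]}r_j\,d\lambda}\right\},\tag{4}$$

where $j\in\{0,\dots,J\}$ runs over the indices for which $r_j\ge0$ holds $\lambda$-a.e. and the denominator is positive.

**Theorem 2.** *(a) Under any law, including an empirical one, every offset-stationary model satisfies $\Pr(Z>q(t\mid X))\le B(t)$. If the law is regular, then $G_q\in\mathcal G_+$.*

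*(b) If Assumption 1 holds and $\sigma$ is of exponential type, then $\mathcal G(\mathcal Q^+)=\mathcal G_+$.*

Bounds on $\Pr(Z<q(t\mid X))$ follow by the reflection $z\mapsto-z$, $\alpha\mapsto1-\alpha$.

**Corollary 2.** *Consider the setting of Theorem 2(b), and write $\beta=1-t$.*

*(a) Under the knot loss, the worst-case exceedance at $t=\alpha_k$ is exactly*

$$B(\alpha_k)=\min\Big\{1,\ \min_{j\le k}\frac1{k-j+1}\sum_{i=j}^K(1-\alpha_i)\Big\}.$$

*For $\alpha_i=i/(K+1)$ and $\beta\le1/2$, this equals $2\beta-\frac1{K+1}$.*

*(b) Under the CRPS, for $\beta\le1/2$, the worst-case exceedance is at least $2\beta$. It is at most $2\beta+\ell^2/(3\beta)$ if $1-2\beta$ lies in a knot interval of length $\ell\le\beta$ whose ramp carries no tail.*

*(c) Under the CRPS, it is exactly $B(t)$ if $1/2$ is an interior knot, $t>1/2$, $B(t)<1/2$ and $(2t-1)B(t)<1/4$.*

In particular, under the knot loss the interval between the outermost knots always has at least its nominal coverage.

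**Remark.** The same bound shows that a large upper-tail failure in Theorem 1 requires heterogeneous scales. Consider a local minimizer of (2) with softplus, sigmoid or exponential increments. Suppose that each $\sigma'(u_j(X))$ varies by a factor of at most $\Lambda$. For $r_j\ge0$, optimality in the bias of $u_j$ gives

$$\mathbb E\Big[\sigma'(u_j(X))\int\big(\mathbf 1\{Z>q(\alpha\mid X)\}-(1-\alpha)\big)r_j\,d\lambda\Big]\le0.$$

Hence $\int(1-G_q)r_j\,d\lambda\le\Lambda\int(1-\alpha)r_j\,d\lambda$, and the argument for Theorem 2(a) bounds the exceedance by $\Lambda B(t)$. Offsets remove the dependence on $\Lambda$.

## 5 OPTIMALITY OF THE FACTOR TWO

We next ask whether another parameterization could guarantee more. Let $\{q_\theta\}$ be any family of models indexed by a locally compact metric space, with $\theta\mapsto q_\theta(\cdot\mid x)\in\mathcal C$ continuous for each $x$.

**Assumption 2.** There are a parameter $\theta^0$, inputs $x_1,\dots,x_k$ and inputs $x^{(1)},x^{(2)},\dots$ with the following properties.

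1. *Identifiability.* The model $q_{\theta^0}$ is strict at each $x_i$, and convergence of $q_\theta$ to $q_{\theta^0}$ at $x_1,\dots,x_k$ implies $\theta\to\theta^0$.
2. *Strict non-crossing.* All models in some neighborhood of $\theta^0$ are strict at every $x^{(l)}$.
3. *Sharpness.* The increments of $q_{\theta^0}$ at $x^{(l)}$ tend to zero as $l\to\infty$.

**Theorem 3.** *Under Assumption 2, every curve in $\mathcal G_+$ is attainable. All lower bounds in Corollary 2 therefore apply.*

**Corollary 3.** *(a) For constrained linear quantile regression on $[0,1]$, that is, $q(\cdot\mid x)=(1-x)v_0+xv_1$ with $v_0,v_1\in\mathcal C$, the attainable set is exactly $\mathcal G_+$.*

*(b) For any homeomorphism $\Psi$ from $\mathbb R^{J+1}$ onto the strict elements of $\mathcal C$, the class $q(\cdot\mid x)=\Psi(Ax+b)$, $x\in\mathbb R^{J+1}$, attains all of $\mathcal G_+$.*

**Remark.** With the knot loss, part (a) concerns the estimator of Bondell et al. (2010) with equal weights. It gives the exact size of the defect noted by Takeuchi et al. (2006). Some hypothesis like Assumption 2 is necessary. For example, the homoscedastic model $f(x)+b_k$ of Zou and Yuan (2008) does not cross and has the quantile property, since its intercepts are quantiles of one residual.

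## 6 EXAMPLES

**Comparison of Output Layers.** Table 1 evaluates Corollaries 1 and 2 for the five knots in the main experiments of Park et al. (2022). With offsets and the knot loss, the 98% and 80% intervals cover at least 98% and 78% of the time. The CRPS gives weaker guarantees at the knots, because it controls coverage only on average along each ramp.

| Layer | Loss | 0.9-quantile | 0.99-quantile |
|---|---|---|---|
| Unconstrained (may cross) | knot | 10% | 1% |
| IQF | knot | 62.5% | 50% |
| IQF | CRPS | 55.6% | 50.5% |
| IQF with offsets | knot | 11% | 1% |
| IQF with offsets | CRPS | 25.8% | 4.1% |

*Table 1: Worst-case exceedance for softplus increments and knots 0.01, 0.1, 0.5, 0.9, 0.99. The values are exact up to rounding, for every network satisfying Assumption 1.*

**A Failure with Three Inputs.** Take knots 0.1 and 0.9, the knot loss, ReLU, and $h(x)=x$. Let $X$ equal $-1,1,2$ with probabilities $\frac12,\frac14,\frac14$. With $U$ uniform on $(0,1)$, let $Z=x(U-0.1)$ at $x=1,2$, and let $Z=(U-0.5)/40$ at $x=-1$.

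For a uniform target on an interval of length $\ell$, the least excess loss caused by an error $\Delta$ in the increment is convex in $\Delta$. It equals $\Delta^2/(4\ell)$ for $-0.8\ell\le\Delta\le0.2\ell$. The model $m\equiv0$, $s(x)=0.8\max\{x,0\}$ is exact at $x=1,2$ and is optimal among models with $s(-1)=0$. Its excess risk is $0.64/320$.

If $s(-1)>0$, then $2s(2)\le3s(1)$ because $u$ is affine. The errors at $x=1,2$ then satisfy $3\Delta_1-2\Delta_2\ge0.8$. Under this constraint, the minimum of $\frac14(\Delta_1^2/4+\Delta_2^2/8)$ is $0.64/272$. It is attained inside the quadratic ranges, so by convexity it bounds the excess risk of all such models. The first model is therefore globally optimal, and its 80% interval covers 40% of the time.

## 7 DISCUSSION

We have characterized the coverage of optimally trained incremental quantile layers. The original layer keeps one equation of the quantile property. With $J$ extra scalars it also keeps $J$ inequalities, which is the most possible under Assumption 2.

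These are worst-case results about the law used for training. They do not say how large the effect is on a given dataset, and recalibration on held-out data (Kuleshov et al., 2018) remains an alternative remedy. Our lower bounds do not cover Pareto tails or increments with their own hidden layers, although the proof of Theorem 2(a) applies to both. The exact worst case under a bound on the ratio $\Lambda$ is left open.

---

# Supplementary Material

## A Auxiliary Lemmas

Call a curve *nice* if it is the CDF of a law on $(0,1)$ with bounded density. Let

$$T_G(q)=2\int(G(\alpha)-\alpha)\,q(\alpha)\,d\lambda(\alpha).$$

For $G\in\mathcal G_0$, this equals $2\sum_{j\ge1}D_j(G)s_j$ and does not depend on $m$.

**Lemma 1.** *Let $\bar q$ be strict, let $G$ be nice, and let $Z=\bar q(U)$ with $U\sim G$. For every $\lambda$-integrable $q$,*

$$\mathbb E L(q,Z)-\mathbb E L(\bar q,Z)\ge T_G(q)-T_G(\bar q).$$

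*Equality implies $\Pr(Z\le q(\alpha))=G(\alpha)$ for $\lambda$-a.e. $\alpha$.*

*Proof.* The variable $Z$ is integrable and has a continuous CDF $F$ with $F(\bar q(\alpha))=G(\alpha)$. The function $w\mapsto\mathbb E\rho_\alpha(Z-w)$ has derivative $F(w)-\alpha$. Thus the left side minus the right side is

$$2\int\int_{\bar q(\alpha)}^{q(\alpha)}\big(F(z)-F(\bar q(\alpha))\big)\,dz\,d\lambda(\alpha).$$

The inner integral is non-negative, and it vanishes only if $F(q(\alpha))=F(\bar q(\alpha))$. ∎

For strict $\bar q$ and uniform $U$, define the excess loss

$$\mathcal E(q,\bar q)=\mathbb EL(q,\bar q(U))-\mathbb EL(\bar q,\bar q(U)).$$

Lemma 1 with $G(\alpha)=\alpha$ shows that $\mathcal E\ge0$, with equality only if $q=\bar q$ holds $\lambda$-a.e.

**Lemma 2.** *(a) There is a constant $\kappa$ such that, for $q,q'\in\mathcal C$,*

$$|L(q,z)-L(q',z')|\le\kappa(\|q-q'\|+|z-z'|),\qquad L(q,z)\ge\kappa^{-1}\max\{|m-z|,\|s\|\}.$$

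*(b) Let $q^\nu,\bar q^\nu\in\mathcal C$ and $\tau_\nu>0$ be sequences with $\bar s^\nu/\tau_\nu\to\bar s\in(0,\infty)^J$. If $\mathcal E(q^\nu,\bar q^\nu)=o(\tau_\nu)$, then $\|q^\nu-\bar q^\nu\|=o(\tau_\nu)$.*

*Proof.* (a) The first bound holds because $\rho_\alpha$ is 1-Lipschitz. The loss is invariant under joint translation and is positively homogeneous. It therefore suffices to prove the second bound for $z=0$ and $\|q\|=1$. On that compact set, $L$ is continuous and, by linear independence, positive.

(b) Translate and rescale so that $\bar m^\nu=0$ and $\tau_\nu=1$. By (a), the sequence $q^\nu$ is bounded and $\mathcal E$ is jointly continuous. Every limit point $q$ satisfies $\mathcal E(q,(0,\bar s))=0$, so $q=(0,\bar s)$. ∎

**Lemma 3.** *The nice curves in $\mathcal G_0$ are dense in $\mathcal G_0$. Those that also satisfy $D_j>0$ for all $j\ge1$ are dense in $\mathcal G_+$.*

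*Proof.* Under the knot loss, interpolate linearly through $(0,0)$, the values at the knots, and $(1,1)$. Under the CRPS, a curve in $\mathcal G_0$ is a.e. the CDF of some $U\in[0,1]$ with mean $1/2$. Approximate $U$ by $(1-\eta)U+\eta U'$, with $U'$ independent and uniform.

For the second claim, let $G^\circ(\alpha)=\alpha+\alpha(1-\alpha)(\alpha-t_0)$, where $t_0\in(0,1)$ is chosen so that $D_0(G^\circ)=0$. This is a curve, and for $j\ge1$,

$$D_j(G^\circ)=\int\alpha(1-\alpha)(\alpha-t_0)\big(r_j(\alpha)-r_j(t_0)\big)\,d\lambda>0.$$

Mix $G\in\mathcal G_+$ with a small amount of $G^\circ$ and apply the first claim. The $D_j$ are continuous on curves by dominated convergence. ∎

Now let Assumption 1 hold, and put $n=p+2$. Choose $\theta$ and inputs $x_1,\dots,x_n$ with distinct features. Let $Y$ be the set of all pre-activation tuples

$$y=(y_1,\dots,y_n),\qquad y_i=(m_i,u_i)=(m(x_i),u(x_i)),$$

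as all parameters vary. The set $Y$ is definable and $\dim Y\le p$. It is invariant when one invertible affine map is applied to every block, since that map can be absorbed into $(A,b)$. Some affine functional separates the $n$ chosen features. After relabeling the inputs, the set

$$\Omega=\{y\in Y:0>m_1>\dots>m_n\}$$

is therefore non-empty.

**Lemma 4.** *There are $1\le k<n$, a compact set $N\subset\Omega$, a point $y^0\in N$ and $\delta>0$ with the following property. Every $y\in\Omega$ with $\|y_{1:k}-y^0_{1:k}\|\le\delta$ agrees in its first $k+1$ blocks with a point of $N$.*

*Proof.* We use these facts about definable sets and maps (van den Dries, 1998, Chapters 3, 4 and 6), with $\dim\emptyset=-\infty$.

1. Maps do not increase dimension. The points with infinite fiber form a definable set whose dimension is smaller than that of the domain. The finite fibers have bounded size.
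2. Every surjection has a definable section.
3. A set can be partitioned into finitely many locally closed cells, compatibly with a given subset, so that finitely many given maps are continuous on each cell of their domain.
4. A non-empty set $P$ satisfies $\dim(\overline P\setminus P)<\dim P$.

Let $\Omega_k$ be the projection of $\Omega$ onto the first $k$ blocks. We have $0\le\dim\Omega_1\le\dots\le\dim\Omega_n\le p$. Since $n=p+2$, some $k<n$ satisfies $\dim\Omega_k=\dim\Omega_{k+1}=:d$.

Let $I\subset\Omega_k$ be the set of points with infinite fiber in $\Omega_{k+1}$. By fact 1, $\dim I<d$, and the other fibers have at most $M$ points for some $M$. List each of these fibers in lexicographic order, repeating the last point if necessary, and lift the points to $\Omega$ by fact 2. This gives definable sections $f_1,\dots,f_M:\Omega_k\setminus I\to\Omega$ whose first $k+1$ blocks exhaust each fiber.

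Partition $\Omega_k$ as in fact 3, using $I$ and the $f_l$. Take a cell $P$ of dimension $d$, which must be disjoint from $I$. By fact 4, some $w\in P$ lies outside the closures of all other cells. For small $\delta$, the set $P_\delta=\{w'\in\Omega_k:\|w'-w\|\le\delta\}$ is then a compact subset of $P$. Take $N=\bigcup_l f_l(P_\delta)$ and $y^0=f_1(w)$. ∎

Let $g>0$ be a lower bound on $N$ for $-m_1$ and for all gaps $m_i-m_{i+1}$. We decrease $\delta$ so that $\delta\le g/6$, and we keep only the points of $N$ with $\|y_{1:k}-y^0_{1:k}\|\le\delta$. Lemma 4 remains valid, and every $y\in N$ satisfies

$$m_i\ge m_k^0-g/6\quad(i\le k),\qquad m_i\le m_k^0-5g/6\quad(i>k).\tag{5}$$

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 2(a)

The right and left derivatives of $w\mapsto\rho_\alpha(z-w)$ are $\mathbf 1\{z\le w\}-\alpha$ and $\mathbf 1\{z<w\}-\alpha$. Suppose that $v\ge0$ or that the law is regular. By dominated convergence, the right derivative of $\mathcal L(q+\eta v)$ at 0 is $2\int(G_q-\alpha)v\,d\lambda$.

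For a regular law, the choices $v=\pm1$ and $v=r_j$ give $G_q\in\mathcal G_+$. For any law and any $r_j\ge0$, monotonicity of $G_q$ gives

$$(1-G_q(t))\int_{(0,t]}r_j\,d\lambda\le\int(1-G_q)\,r_j\,d\lambda\le\int(1-\alpha)\,r_j\,d\lambda.$$

This is the bound (4). ∎

It follows that $\mathcal G(\mathcal Q^+)\subset\mathcal G_+$. The class $\mathcal Q$ is closed under adding constants, so $v=\pm1$ also gives $\mathcal G(\mathcal Q)\subset\mathcal G_0$.

### B.2 Proof of Theorems 1(a) and 2(b)

We prove both reverse inclusions together. For $\mathcal Q$, read $c=0$ throughout. By Lemma 3, it suffices to attain a nice $G\in\mathcal G_0$, where for $\mathcal Q^+$ we may also assume $D_j(G)>0$ for all $j\ge1$. Fix $\epsilon\in(0,1)$. For $\mathcal Q^+$, take it small enough that

$$\epsilon\kappa\le2(1-\epsilon)\min_{j\ge1}D_j(G).\tag{6}$$

Give $x_{k+1}$ probability $\omega_{k+1}=1-\epsilon$, and give every other $x_i$ probability $\omega_i=\epsilon/(n-1)$.

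**Step 1: separating the scales.** For $a>0$, let

$$\Phi_a(m,u)=\big(m,\sigma(u_1+am),\dots,\sigma(u_J+am)\big).$$

By affine invariance of $Y$, the restrictions of the models to $x_1,\dots,x_n$ are exactly the tuples $q_i=\Phi_a(y_i)+(0,c)$ with $y\in Y$ and $c\ge0$.

Put $\tau_i=e^{am_i^0}$ and $\tau=\tau_k$. All limits below are as $a\to\infty$, so $\tau_i\to0$. By (5) and compactness,

$$\text{the increments of }\Phi_a(y_i)\text{ are }o(\tau),\quad\text{uniformly over }y\in N\text{ and }i>k.\tag{7}$$

**Step 2: choosing the minimizer, then the data.** Let $q_i^0=\Phi_a(y_i^0)$. Let $y^*$ minimize over $N$ the continuous function

$$H(y)=\sum_{i\le k}\omega_i\,\mathcal E(\Phi_a(y_i),q_i^0)+(1-\epsilon)\,T_G(\Phi_a(y_{k+1})),$$

and put $q_i^*=\Phi_a(y_i^*)$. With $U$ uniform and $U_G\sim G$, define the target at $x_i$ by

$$Z=\begin{cases}q_i^0(U),&i\le k,\\ q_{k+1}^*(U_G),&i=k+1,\\ q_i^*(U),&i>k+1.\end{cases}$$

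This law is regular. Up to an additive constant, its risk is the following sum of non-negative terms:

$$R(q)=\sum_{i\le k}\omega_i\,\mathcal E(q_i,q_i^0)+\sum_{i>k}\omega_i\,\mathbb E[L(q_i,Z)\mid X=x_i].\tag{8}$$

At $q^*$, the first sum is $o(\tau)$ by $H(y^*)\le H(y^0)$ and (7). The second is $o(\tau)$ by (7) and Lemma 2(a). Hence $R(q^*)=o(\tau)$.

**Step 3: locating the competitors.** Call $(y,c)$ a *competitor* if its model satisfies $R(q)\le R(q^*)$. Consider any sequence of competitors with $a\to\infty$. Each term of (8) is $o(\tau)$.

For $i>k$, we have $\mathbb E[|Z-m_i^*|\mid X=x_i]=o(\tau)$ by (7). The lower bound in Lemma 2(a) then gives $|m_i-m_i^*|=o(\tau)$. It also shows that the increments of $q_{k+1}$ are $o(\tau)$, so $\|c\|=o(\tau)$.

For $i\le k$, removing the offsets changes the loss by $o(\tau)$, and $\tau\le\tau_i$. Thus $\mathcal E(\Phi_a(y_i),q_i^0)=o(\tau_i)$. The $j$-th increment of $q_i^0$, divided by $\tau_i$, tends to $e^{u_{ij}^0}>0$. Lemma 2(b) yields

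$$m_i-m_i^0=o(\tau_i),\qquad \sigma(u_{ij}+am_i)=(1+o(1))\,e^{u_{ij}^0+am_i^0}.$$

The last expression tends to zero, so the argument of $\sigma$ tends to $-\infty$. Taking logarithms gives $u_{ij}+am_i=u_{ij}^0+am_i^0+o(1)$. Since $a\tau_i\to0$, we conclude that $y_i\to y_i^0$.

Consequently, for large $a$, every competitor satisfies $\|y_{1:k}-y^0_{1:k}\|\le\delta$ and $|m_i-m_i^*|\le2\delta\le g/3$ for all $i$. The second bound implies $y\in\Omega$. The function $H$ depends only on the first $k+1$ blocks, so Lemma 4 gives $H(y)\ge H(y^*)$.

**Step 4: global optimality.** Fix such an $a$ and a competitor. For $i>k+1$, the function $q_i^*$ minimizes its term of (8). Apply Lemma 1 at $x_{k+1}$, and apply Lemma 2(a) to the offsets at $x_1,\dots,x_k$. Together with (6), this gives

$$R(q)-R(q^*)\ge H(y)-H(y^*)-\epsilon\kappa\|c\|+2(1-\epsilon)\sum_{j\ge1}D_j(G)c_j\ge0.$$

Thus $q^*$ is a global minimizer, and every global minimizer gives equality in Lemma 1 at $x_{k+1}$. Its conditional coverage curve there equals $G$, $\lambda$-a.e. That input has probability $1-\epsilon$, so $|G_q-G|\le\epsilon$ holds $\lambda$-a.e. ∎

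### B.3 Proof of Theorem 1(b)

Use the same inputs and probabilities. Put $\bar m=m_k^0-g/2$ and

$$\Phi(m,u)=\big(m,\ \max\{u_j+a(m-\bar m),0\}_{j\le J}\big).$$

By (5), we can fix $a$ so large that, for every $y\in N$, the function $\Phi(y_i)$ is strict for $i\le k$ and constant for $i>k$. The restrictions of the models are again the tuples $(\Phi(y_i))_i$ with $y\in Y$.

Let $q_i^0=\Phi(y_i^0)$. Take $Z=q_i^0(U)$ at $x_i$ for $i\le k$, take $Z=m_{k+1}^0+\eta(U-\bar\alpha)$ at $x_{k+1}$, and take $Z=m_i^0$ at $x_i$ for $i>k+1$. With $R$ as in (8), we have $R(q^0)=O(\eta)$.

Consider models with $R(q)\le R(q^0)$ as $\eta\downarrow0$. Lemma 2 gives $m_i\to m_i^0$ for all $i$, and $\Phi(y_i)\to q_i^0$ for $i\le k$. These $q_i^0$ are strict, so $y_{1:k}\to y^0_{1:k}$. For small $\eta$, Lemma 4 therefore applies to every such model, and its forecast at $x_{k+1}$ is constant.

A constant forecast $m$ has loss $2\rho_{\bar\alpha}(z-m)$, so $m_{k+1}^0$ is the best constant at $x_{k+1}$. All other terms of $R(q^0)$ vanish. Hence $q^0$ is a global minimizer, and every global minimizer is constant at $x_{k+1}$. The target there has no atoms, so every interval has conditional coverage zero. ∎

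## C Proofs of Theorem 3 and Corollary 3

**Theorem 3.** By Lemma 3, take a nice $G\in\mathcal G_0$ with $D_j(G)>0$ for all $j\ge1$. Fix $\epsilon\in(0,1)$ and abbreviate $q_\theta(\cdot\mid x)$ to $q_\theta(x)$. Let $N$ be a compact neighborhood of $\theta^0$ on which strict non-crossing holds, and put

$$V(\theta)=\frac\epsilon k\sum_{i\le k}\mathcal E\big(q_\theta(x_i),q_{\theta^0}(x_i)\big).$$

Identifiability and Lemma 2(b) give $\gamma>0$ such that $V\ge\gamma$ outside $N$. Let $\theta^l$ minimize over $N$ the function

$$H_l(\theta)=V(\theta)+(1-\epsilon)\,T_G(q_\theta(x^{(l)})).$$

Both terms are non-negative, and $H_l(\theta^l)\le H_l(\theta^0)\to0$ by sharpness. Hence $V(\theta^l)\to0$. Since all $D_j(G)$ are positive, the increments of $q_{\theta^l}(x^{(l)})$ also tend to zero.

For large $l$, the input $x^{(l)}$ differs from every $x_i$. Give it probability $1-\epsilon$ and the target $q_{\theta^l}(U_G\mid x^{(l)})$. Give each $x_i$ probability $\epsilon/k$ and the target $q_{\theta^0}(U\mid x_i)$. This law is regular, and up to a constant its risk is

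$$R(\theta)=V(\theta)+(1-\epsilon)\,\mathbb E[L(q_\theta(x^{(l)}),Z)\mid X=x^{(l)}].$$

For large $l$ we have $R(\theta^l)<\gamma$, while $R\ge\gamma$ outside $N$. Inside $N$, Lemma 1 gives $R(\theta)-R(\theta^l)\ge H_l(\theta)-H_l(\theta^l)\ge0$. Thus $\theta^l$ is a global minimizer. Every global minimizer gives equality in Lemma 1, so it satisfies $|G_q-G|\le\epsilon$, $\lambda$-a.e. The lower bounds in Section D for Corollary 2 use only the attainability of $\mathcal G_+$. ∎

**Corollary 3.** For (a), take $\theta^0=(0,v)$ with $v$ strict, the inputs $x_1=1/2$ and $x_2=1$, and $x^{(l)}=1/l$. The class is closed under adding elements of $\mathcal C$, so Theorem 2(a) gives the reverse inclusion.

For (b), take $(A,b)$ to be the identity matrix and zero. Let the $x_i$ be an affine basis of $\mathbb R^{J+1}$, and let $x^{(l)}=\Psi^{-1}(0,1/l,\dots,1/l)$. ∎

## D Proofs of Corollaries 1 and 2

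If $G$ is attainable, then the worst-case exceedance at $t$ is at least $1-G(t)$, provided that $G$ is continuous at $t$ in the CRPS case. This is immediate for the knot loss. For the CRPS, $L^1$ convergence of monotone functions implies convergence at continuity points. When a CRPS construction below jumps at $t$, we carry it out at $t'>t$ and let $t'\downarrow t$.

**Corollary 1.** Let $w$ be the stated value. The upper bound follows from $\int(1-G_q)\,d\lambda=1-\bar\alpha$ and monotonicity. For the lower bound, let $1-G$ equal $w$ on $(0,t]$ and a constant in $[0,w]$ afterwards, chosen so that $D_0(G)=0$. The claim about intervals follows by attaining the constant curve $G\equiv\bar\alpha$. ∎

**Corollary 2(a).** On the knots, $r_{j-1}(\alpha_i)=\mathbf 1\{i\ge j\}$, so (4) is the stated expression.

To attain it, start from $e_i=B(\alpha_k)\mathbf 1\{i\le k\}$. This vector satisfies $\sum_{i\ge j}e_i\le\sum_{i\ge j}(1-\alpha_i)$ for every $j$. Raise $e_1,e_2,\dots$ towards 1 in turn, stopping when $\sum_ie_i=\sum_i(1-\alpha_i)$. For each $j$, either $e_j,\dots,e_K$ are unchanged or $e_1=\dots=e_{j-1}=1$. The $j$-th inequality persists in both cases. The vector is still non-increasing, so $G(\alpha_i)=1-e_i$ defines a curve in $\mathcal G_+$ with $1-G(\alpha_k)\ge B(\alpha_k)$.

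For equally spaced knots, put $l=K+1-k$ and $\nu=K+1-j$. The $j$-th ratio, multiplied by $K+1$, is

$$\frac{\nu(\nu+1)}{2(\nu-l+1)}=2l-1+\frac{(\nu-2l+1)(\nu-2l+2)}{2(\nu-l+1)}.$$

Its minimum over integers $l\le\nu\le K$ is $2l-1$, attained at $\nu=2l-1$. ∎

**Corollary 2(b).** Let $\beta/2<\beta'<\beta$. Obtain $U'$ from a uniform $U$ by replacing all values above $1-2\beta'$ with their mean $1-\beta'$, and let $G$ be the CDF of $U'$. A primitive $\psi_j$ of $r_j$ is convex, so Jensen's inequality gives

$$D_j(G)=\mathbb E\psi_j(U)-\mathbb E\psi_j(U')\ge0,$$

with equality for $j=0$. Since $1-G=2\beta'$ near $t$, letting $\beta'\uparrow\beta$ proves the lower bound.

For the upper bound, let $1-\mu$ be the midpoint of the given interval. Then $|\mu-2\beta|\le\ell/2$, and the interval lies below $t$. Its ratio in (4) is

$$\frac{\mu^2+\ell^2/12}{2(\mu-\beta)}=2\beta+\frac{(\mu-2\beta)^2+\ell^2/12}{2(\mu-\beta)}\le2\beta+\frac{\ell^2}{3\beta}.\qquad∎$$

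**Corollary 2(c).** Put $w=B(t)$ and $t_0=(1/2-wt)/(1-w)\in(0,1/2)$. Let $1-G$ equal 1 on $(0,t_0)$, $w$ on $[t_0,t]$, and 0 afterwards. Then $D_0(G)=0$.

A ramp that vanishes on $(0,1/2]$ is non-negative, and it has $D_j(G)\ge0$ by the definition of $w$. Every other ramp is constant on $[1/2,1)$. For such a ramp, integration by parts gives

$$D_j(G)=\int_0^{1/2}\Gamma\,dr_j,\qquad \Gamma(\xi)=\int_\xi^1(G(\alpha)-\alpha)\,d\alpha.$$

On $(0,t_0]$ we have $\Gamma(\xi)=\xi^2/2$. On $[t_0,1/2]$ the function $\Gamma$ decreases to $1/8-w(t-1/2)>0$. Hence $G\in\mathcal G_+$. ∎

In the last row of Table 1, the minimum in (4) is attained by the ramp that reaches 1 at $t$. The values are

$$B(0.9)=\frac{31}{120},\qquad B(0.99)=\frac{0.00185+0.000025/\log10}{0.045}.$$

Both satisfy the conditions of Corollary 2(c).

## E Extension to Learned Splines

In the full ISQF, each linear ramp is replaced on its knot interval by a continuous, strictly increasing spline with $S$ linear pieces, which depends on $x$. Assume that its breakpoints and heights are definable functions of parameters other than $(A,b)$. Softmaxes of further affine functions of $h_\theta(x)$ are an example. Count these parameters in $p$. The offsets and the $D_j$ continue to refer to the fixed ramps of Section 2.1.

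**Proposition 1.** *Theorems 1 and 2 hold for this model under the CRPS.*

*Proof.* Section B.1 and Lemma 1 do not depend on the shapes of the model's ramps. For the other arguments we need coordinates for these shapes.

On a knot interval, consider the non-decreasing $[0,1]$-valued functions that are affine on each of at most $S$ subintervals, with jumps allowed. They form a compact subset of $L^1$. The difference of two of them changes sign at most $4S$ times. If its moments of orders $0,\dots,4S$ vanish, then integrating against a polynomial with the same sign pattern shows that it is zero a.e.

The vector $\zeta$ of these moments, over all knot intervals, therefore identifies the set of shapes homeomorphically with a compact subset of a Euclidean space. The moments of a continuous spline are polynomials in its breakpoints and heights, so $\zeta(x)$ is definable in the parameters.

Lemma 2(a) holds for each fixed shape, with a constant that is uniform by compactness. Adding an offset preserves the breakpoints, so the lower bound also applies to models with offsets.

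In Lemma 2(b), suppose that all $\bar q^\nu$ have the same continuous, strictly increasing shape $\bar\zeta$. After rescaling, every limit point of $(m^\nu,s^\nu,\zeta^\nu)$ defines a monotone function that agrees a.e. with a continuous, strictly increasing one. The two then agree everywhere, including at the knots. Their locations, increments and shapes therefore coincide. Thus Lemma 2(b) holds with the additional conclusion $\zeta^\nu\to\bar\zeta$.

Now use the blocks $y_i=(m_i,u_i,\zeta_i)$. Lemma 4 is unchanged, and $Y$ remains invariant under invertible affine maps of $(m,u)$. For $G\in\mathcal G_0$, the functional $T_G$ is continuous in $(s,\zeta)$, independent of $m$, and $O(\|s\|)$. Adding offsets still increases it by $2\sum_jD_j(G)c_j$ and changes the loss by at most $\kappa\|c\|$. Sections B.2 and B.3 therefore apply, with the strengthened Lemma 2(b) supplying $\zeta_i\to\zeta_i^0$ for $i\le k$. ∎
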